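\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Compilation Complexity of Clone Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a district report if the voting rule is to be immune to clones?
We answer this for rules on rankings that are anonymous, homogeneous, neutral, continuous, decisive, and efficient.
For every fixed number $m\ge2$ of alternatives, the least number of bits that summarizes $n$ ballots under such a clone-independent rule is $\binom m2\log_2 n+O(1)$.
If a rule attains this bound and is majority rule on two alternatives, its summary reveals all pairwise counts, and these determine the winner up to ties.
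If it is monotonic and attains the bound when turnout is not known in advance, it chooses every Condorcet winner.
A lower bound with coefficient $m(m-3)/2$ holds for all sufficiently large $m$ even if the rule need only resist clones that divide every group of like-minded voters in one fixed rational proportion $p\in(0,1)$.
At $p\in\{0,1\}$, coefficient $m-1$ suffices.
\end{abstract}

\section{Introduction}

Votes are cast in many districts, and each district must report enough for the overall winner to be computed.
The Plurality rule needs only one count per alternative, but it lets similar alternatives split their support.
The standard rules satisfying the \textit{Independence of Clones} of \citet{tideman1987} ask for much more.
The rule of \citet{schulze2011} uses a count for every pair, and instant runoff uses exponentially many counts.
Is this a feature of the known rules, or is it the price of resisting clones?

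\citet{goto2026} studies the case of scoring rules.
In that paper, a fraction $p$ of the voters with each ranking places an alternative just above its new clone, and the others place it just below.
Plurality resists such entry at $p=1$, while no nontrivial scoring rule does so for $p\in(0,1)$ once there are four alternatives.
This leaves open every rule that processes a short report in some other way, and every report that is not a list of scores.

We allow arbitrary reports, and consider all rules that are \textit{regular}: anonymous, homogeneous, neutral, continuous, decisive, and efficient.
With $m$ alternatives and $n$ voters, a regular clone-independent rule needs at least $\binom m2\log_2 n-O_m(1)$ bits.
This holds for every $m\ge 2$, and Schulze's rule attains it.
If the rule is majority rule on two alternatives, the optimal report is also essentially unique: it is the table of pairwise counts.
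The axioms say nothing about pairwise comparisons within a larger election, so this derives the pairwise approach to voting from clone independence and economy of information.
With monotonicity, and with turnout not supplied for free, the same considerations yield Condorcet's principle.
Finally, for each rational $p\in(0,1)$, resisting only the $p$-clones above already forces a regular rule to use about $\frac12m^2\log_2 n$ bits when $m$ is large.
The coefficient of $\log_2 n$ thus jumps from linear to quadratic as soon as $p$ leaves the endpoints.

The size of a district's report is the \textit{compilation complexity} of \citet{chevaleyre2009}.
They and \citet{xia2010} bound it for particular rules and for classes of Condorcet-consistent rules, and \citet{chevaleyre2026} study which information structures can serve as reports.
Our bounds do not assume Condorcet consistency.
The closest impossibility results exclude particular kinds of report.
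\citet{laslier1996} shows that no efficient rank-based rule is composition-consistent, which is a stronger property than clone independence.
\citet{brandl2016}, whose continuity and decisiveness conditions we adopt, show that deterministic rules cannot combine clone independence with the consistency condition behind scoring rules \citep{young1975}.
\citet{ding2025} characterize margin-based rules by invariance axioms that do not involve clones.
Our proofs decompose tallies under relabelling of the alternatives, a method found in \citet{diaconis1988} and \citet{daugherty2009}.

\section{Model}

An agenda $A$ is a finite nonempty subset of an infinite set of alternatives, and $\cL(A)$ is the set of its strict rankings.
We write a ranking as a word, best alternative first, and let $r(a)$ be the rank of $a$ in it.
Let $Z_A=\Q^{\cL(A)}$, with rankings identified with unit vectors.
The \textit{weight} $|D|$ of $D\in Z_A$ is the sum of its coordinates.
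All scalars are rational.

A \textit{profile} is a nonzero, nonnegative $P\in Z_A$.
It is an \textit{$n$-voter profile} if it is integral and $|P|=n$, and it is \textit{positive} if its least coordinate $\min P$ is positive.
The uniform profile of weight one is $U_A$.
A \textit{rule} $F$ assigns a nonempty set $F(P)\subseteq A$ of winners to every profile.
This formulation builds in \textit{Anonymity}.
Every anonymous rule on finite electorates that is unaffected by replicating the electorate extends uniquely to a homogeneous rule in this sense.
A profile is \textit{resolute} if it has one winner.

A \textit{tally} is a function $\cL(A)\to\Q$, extended linearly to $Z_A$.
The \textit{pairwise count} of $a$ against $b$ is the indicator that $a$ is above $b$.
The \textit{margin} of $a$ over $b$ is the difference between the two pairwise counts.
A \textit{Condorcet winner} has a positive margin over every other alternative.

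Let $\pi:A\to B$ be a surjection.
Let $Z_\pi\subseteq Z_A$ be spanned by the rankings in which each fibre of $\pi$ is consecutive.
Merging each fibre gives a linear map $\pi:Z_\pi\to Z_B$.
It has a right inverse $\ell_\pi$, which divides the weight of each ranking equally among its preimages.
For $x\in B$, $x'\notin B$, and $p\in\Q\cap[0,1]$, the \textit{$p$-clone extension} $\ell_{x,p}:Z_B\to Z_{B\cup\{x'\}}$ replaces $x$ by $xx'$ in a fraction $p$ of each ranking's weight, and by $x'x$ in the remainder.

\subsection{Axioms and summaries}

\begin{itemize}
\item[] \textbf{\textit{Homogeneity}.} $F(tP)=F(P)$ for every $t>0$.
\item[] \textbf{\textit{Neutrality}.} $F(\sigma P)=\sigma(F(P))$ for every bijection $\sigma$ between agendas.
\item[] \textbf{\textit{Continuity}.} $F(Q)\subseteq F(P)$ for every profile $Q$ sufficiently close to $P$.
\item[] \textbf{\textit{Decisiveness}.} The resolute profiles are dense.
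\item[] \textbf{\textit{Efficiency}.} If $a$ is above $b$ in every ranking of positive weight, then $b\notin F(P)$.
\end{itemize}
A rule satisfying these five axioms is \textit{regular}. We also use the following.
\begin{itemize}
\item[] \textbf{\textit{Independence of Clones} (\textit{IC}).} $\pi(F(P))=F(\pi P)$ for every surjection $\pi$ and every profile $P\in Z_\pi$.
\item[] \textbf{\textit{Independence of $p$-Clones} (\textit{$p$-IC}).} $\pi(F(\ell_{x,p}P))=F(P)$ for every $P$ and $x$, where $\pi$ merges $x'$ into $x$.
\item[] \textbf{\textit{Monotonicity}.} A winner remains a winner when it is moved up one rank in part of the profile.
\end{itemize}
\textit{IC} is Tideman's condition.
\textit{$p$-IC} is implied both by \textit{IC} and by the \textit{$p$-Clone Invariance} of \citet{goto2026}.

Two integral profiles $P,Q$ on $A$ are \textit{interchangeable} if $F(P+R)=F(Q+R)$ for every nonnegative integral $R$.
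For $|A|=m$, let $N_F(m,n)$ be the number of interchangeability classes of $n$-voter profiles.
A summary of a district allows the winners to be computed, whatever the other votes are, exactly when it determines the district's class.
The compilation complexity is therefore $\lceil\log_2N_F(m,n)\rceil$.
If turnout is not known in advance, the relevant quantity is the number $N_F^{\le}(m,n)$ of classes of profiles with at most $n$ voters.

\section{Results}

The first theorem gives the least cost of clone independence and identifies the summary that attains it.
Asymptotic statements are for fixed $m$ and $n\to\infty$.

\begin{theorem}\label{thm:main}
Let $m\ge2$, and let $F$ be a regular rule on agendas of size at most $m$ that satisfies \textit{IC}.
\begin{enumerate}[(i)]
\item For every $n\ge1$,
\[
N_F(m,n)\ \ge\ \binom{n+\binom m2}{n}.
\]
\item Suppose that $F$ is majority rule on two alternatives and $N_F(m,n)=o\bigl(n^{\binom m2+1}\bigr)$.
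Then, on $m$ alternatives, interchangeable $n$-voter profiles have the same pairwise counts, and any two profiles with the same pairwise counts have a common winner.
\end{enumerate}
\end{theorem}

The exponent in (i) is exact.
Define the strength of a path of alternatives as its least margin.
Schulze's rule chooses $x$ if, for every $y\ne x$, some path from $x$ to $y$ is at least as strong as every path from $y$ to $x$.
It is well defined, efficient, independent of clones, and resolute when all margins are distinct \citep{schulze2011}.
It is continuous because path strengths are continuous, so it is regular.
Since it depends only on margins, it has $N_F\le(n+1)^{\binom m2}$ and $N_F^{\le}\le(2n+1)^{\binom m2}$.
It is also monotonic, so it meets the hypotheses of the next theorem.

\begin{theorem}\label{thm:condorcet}
Let $m\ge2$, and let $F$ be a regular rule on agendas of size at most $m$ that satisfies \textit{IC} and \textit{Monotonicity}.
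If $N^{\le}_F(m,n)=o\bigl(n^{\binom m2+1}\bigr)$, then $F(P)$ contains the Condorcet winner of every profile $P$ on $m$ alternatives that has one.
\end{theorem}

Almost all of the cost arises from $p$-clones for a single $p$.

\begin{theorem}\label{thm:p}
Let $p\in\Q\cap(0,1)$, and let $F$ be a regular rule on all agendas that satisfies \textit{$p$-IC}.
There is $m_0$, depending on $F$ and $p$, such that for all $m\ge m_0$ and $n\ge1$,
\[
N_F(m,n)\ \ge\ \binom{n+m(m-3)/2}{n}.
\]
\end{theorem}

For $p\in\{0,1\}$, by contrast, Plurality is regular, satisfies \textit{$p$-IC}, and has $N_F\le(n+1)^{m-1}$.
We do not know whether the exponent in Theorem~\ref{thm:p} can be raised to $\binom m2$.

The proofs attach to every regular rule a linear space of tallies that no summary can omit.
Theorem~\ref{thm:linear} below bounds its dimension and settles the case of equality.

\subsection{Essential tallies}

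From now on $F$ is regular.
By \textit{Continuity}, the statements $F(P)=\{x\}$ and $x\notin F(P)$ survive small changes in $P$.
The resolute profiles are thus open and dense.
Consequently, given finitely many profiles $Q_i$, there are arbitrarily small positive $e\in Z_A$ such that every $Q_i+e$ is resolute and $F(Q_i+e)\subseteq F(Q_i)$.
We call this a \textit{common perturbation}.

Call $D\in Z_A$ \textit{negligible} if there is $c>0$ with the following property.
Whenever $P$ is positive and $|t|\le c\min P$, the vector $P+tD$ is a profile that has a winner in common with $P$.
Let $K_A$ be the span of the negligible vectors, and let
\[
V_A=K_A^\perp+\Q\cdot1
\]
be the space of \textit{essential tallies}, where $\perp$ denotes the annihilator.
Write $P\equiv Q$ if $P-Q\in V_A^\perp$, that is, if $P-Q\in K_A$ and $|P|=|Q|$.
By \textit{Neutrality}, these spaces are invariant under relabelling.
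We write $V_k$ when only $k=|A|$ matters, and similarly for other spaces.

\begin{lemma}\label{lem:basic}
Let $|A|=m$.
\begin{enumerate}[(a)]
\item Finitely many profiles that are congruent modulo $K_A$ have a common winner.
\item The difference of two interchangeable profiles lies in $K_A$. Moreover,
\[
N_F(m,n)\ge\binom{n+\dim V_A-1}{n},\qquad N_F^{\le}(m,n)\ge\binom{n+\dim K_A^\perp}{n}-1.
\]
\item Under \textit{IC}, for every surjection $\pi:A\to B$ and $\varphi\in V_B$ there is $\psi\in V_A$ with $\psi=\varphi\circ\pi$ on $Z_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the profiles be $P_0,\dots,P_k$, and write $P_j-P_0=\sum_iD_{ji}$ with each $D_{ji}$ negligible.
Fix $\varepsilon>0$.
Walk from $P_0+\varepsilon U_A$ to $P_j+\varepsilon U_A$ by repeating $h$ times the steps $D_{j1}/h,D_{j2}/h,\dots$.
All vertices lie within $O(1/h)$ of a segment of positive profiles.
For large $h$, consecutive vertices therefore have a common winner, and this remains so after a common perturbation $e$ of all vertices.
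All profiles $P_j+\varepsilon U_A+e$ then have the same unique winner.
For small $\varepsilon$ and $e$, it wins at every $P_j$.

(b) Let $R,R'$ be interchangeable, let $P$ be positive, and let $0<t<\min P/|R|$.
For a suitable integer $j$, the profile $jP$ is integral and contains $jt\in\mathbb N$ copies of $R$.
Replacing these by $R'$ one at a time gives $F(P)=F(P+t(R'-R))$.
The roles of $R$ and $R'$ are symmetric, so $R'-R$ is negligible.

Now choose $\dim V_A$ rankings that are linearly independent modulo $V_A^\perp$.
Distinct $n$-voter profiles on these rankings are incongruent modulo $K_A$, hence not interchangeable.
This gives the first bound.
For the second, use $\dim K_A^\perp$ rankings that are independent modulo $K_A$.

(c) Let $\Delta\in K_A\cap Z_\pi$.
There is $c>0$ such that $\ell_\pi Q+t\Delta$ is a profile whenever $Q$ is positive and $|t|\le c\min Q$.
By (a), it shares a winner with $\ell_\pi Q$.
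By \textit{IC}, $Q+t\pi\Delta$ shares a winner with $Q$, so $\pi\Delta\in K_B$.
Hence, for $\varphi\in K_B^\perp$, the functional $\varphi\circ\pi$ vanishes on $K_A\cap Z_\pi$ and extends to a member of $K_A^\perp$.
Constants extend to constants.
\end{proof}

The proof of (b) also applies to interchangeability under any anonymous refinement of $F$.
Our lower bounds are therefore unaffected by, for example, alphabetical tie-breaking.

We call $\psi$ in (c) a \textit{lift} of $\varphi$.
By averaging, it can be made invariant under permutations within the fibres.
If $\varphi$ is antisymmetric under the exchange of two alternatives with singleton fibres, $\psi$ can be made antisymmetric as well.

We next consider directions that do not matter to one alternative.
A vector $D$ of weight zero is \textit{$x$-blind} if, for all $P$ and $P+tD$ in some neighbourhood of $U_A$, $F(P)=\{x\}$ implies $x\in F(P+tD)$.
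Let $J_x$ be the span of the $x$-blind vectors.
Lemma~\ref{lem:basic}(a) gives $V_A^\perp\subseteq J_x$.

\begin{lemma}\label{lem:blind}
\begin{enumerate}[(a)]
\item There is a neighbourhood $O$ of $U_A$ such that, for all profiles $P,Q\in O+V_A^\perp$ with $Q-P\in J_x$, $F(P)=\{x\}$ implies $x\in F(Q)$.
\item Let $A=\{x,y,z\}$, and let $Z^{\rm cyc}$ be spanned by $xyz+yzx+zxy$ and $zyx+xzy+yxz$. Then $J_x+J_y+Z^{\rm cyc}\ne Z_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a basis of $J_x$ consisting of blind vectors, and a neighbourhood $O_1$ that serves for all of them.
Take $P^\circ,Q^\circ\in O$ with $P^\circ\equiv P$ and $Q^\circ\equiv Q$.
If $O$ is small enough, $P^\circ$ and $Q^\circ$ are joined in $O_1$ by a path whose steps are multiples of the basis vectors.
Add $P$ and $Q$ at its ends and apply a common perturbation $e$.
The unique winner $x$ passes along every step, so $x\in F(Q+e)\subseteq F(Q)$.

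(b) Otherwise, every $e\in Z_A$ can be written as $e_x+e_y+e_0$, where the summands lie in the three spaces and depend linearly on $e$.
By \textit{Decisiveness} and \textit{Neutrality}, there is an arbitrarily small $e$ with $F(U_A+e)=\{x\}$.
Since $U_A+e_0$ is invariant under cyclic relabelling, there is an arbitrarily small $g$ with $F(U_A+e_0+g)=\{y\}$.
Choose $g$ so that also $F(U_A+e+g)=\{x\}$ and $U_A+e_0+e_y+g$ is resolute.
By (a), both $x$ and $y$ win at this last profile, a contradiction.
\end{proof}

Blind vectors arise when the essential tallies cannot tell which pair of alternatives are the clones.

\begin{lemma}\label{lem:transfer}
Assume \textit{IC}, and let $a,b,c,d\in A$ be distinct.
Let $\pi:A\to B$ merge only $a$ and $b$, and let $\pi':A\to B'$ merge only $b$ and $c$.
Let $S=\{(P,P')\in Z_\pi\times Z_{\pi'}\mid P\equiv P'\}$, and suppose that
\begin{enumerate}[(1)]
\item some $(P_0,P_0')\in S$ has $\pi P_0=U_B$, with $P_0$ and $P_0'$ positive on all rankings in $Z_\pi$ and $Z_{\pi'}$, respectively;
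\item the map $(P,P')\mapsto\pi P$ takes $S$ onto $Z_B$.
\end{enumerate}
Then $\pi\Delta$ is $d$-blind for every $(\Delta,\Delta')\in S$ with $\pi'\Delta'=0$.
\end{lemma}

\begin{proof}
Exchanging $a$ and $c$ shows that $(P,P')\mapsto\pi'P'$ is also onto.
We have $|\pi\Delta|=|\pi'\Delta'|=0$, and may assume $\pi\Delta\neq0$.
If the claim fails, there are $Q$ arbitrarily close to $U_B$ and $t$ arbitrarily small with $F(Q)=\{d\}$ and $d\notin F(Q+t\pi\Delta)$.
Choose $(P,P')\in S$ close to $(P_0,P_0')$ with $\pi P=Q$.
After a small move within $S$, we may assume that $\pi'P'$ is resolute, while still $F(\pi P)=\{d\}$ and $d\notin F(\pi P+t\pi\Delta)$.
By (1), the vectors $P$, $P'$, $P'+t\Delta'$, and $P+t\Delta$ are profiles.

By \textit{IC}, $F(P)=\{d\}$, so $d\in F(P')$ by Lemma~\ref{lem:basic}(a).
Hence $F(\pi'P')=\{d\}$, and $\pi'\Delta'=0$ gives $F(P'+t\Delta')=\{d\}$.
Lemma~\ref{lem:basic}(a) now gives $d\in F(P+t\Delta)$, contradicting \textit{IC}.
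\end{proof}

\subsection{The smallest space of essential tallies}

Let $M_A$ be the space of \textit{pairwise tallies}, spanned by the constants and the margins.
It has dimension $1+\binom m2$.

\begin{theorem}\label{thm:linear}
Let $m\ge2$, and let $F$ be a regular rule on agendas of size at most $m$ that satisfies \textit{IC}.
Then $\dim V_m\ge1+\binom m2$.
If equality holds and $F$ is majority rule on two alternatives, then $V_m=M_m$.
\end{theorem}

We use standard facts about the symmetric group \citep{diaconis1988,sagan2001}, including the hook formula and the branching and Pieri rules.
Every invariant space of tallies is a direct sum of irreducible representations $[\lambda]$, indexed by the partitions $\lambda$ of $m$.
The constants are the only copy of $[m]$.
Each copy of $[m-1,1]$ is spanned by the tallies $s_{r(a)}$, $a\in A$, for some nonzero vector $s$ with sum zero.
These copies and the constants span the space $E_m$ of \textit{positional tallies}.

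A \textit{circulation} is an antisymmetric matrix with zero row sums.
The circulations form $[m-2,1,1]=\Lambda^2[m-1,1]$, of dimension $\binom{m-1}2$.
Each copy of it is spanned by the tallies $w(r(a),r(b))$, $a,b\in A$, for some nonzero circulation $w$.
Finally, $\sgn$ denotes the sign of a ranking relative to a fixed one.
Multiplication by $\sgn$ conjugates partitions.

We first treat three and four alternatives, assuming \textit{IC} throughout this subsection.
By \textit{Efficiency} and Lemma~\ref{lem:basic}(a), $V_2$ contains all tallies.
Lifting a pairwise count along the map with fibres $\{a\}$ and $A\setminus\{a\}$ shows that, for $m\ge2$,
\begin{equation}\label{eq:score}
V_m\text{ contains the tallies }s_{r(a)}\text{ for some }s\text{ with }s_1=1,\ s_m=0.
\end{equation}
In particular, $V_m$ contains a copy of $[m-1,1]$.

\begin{lemma}\label{lem:three}
Suppose that $V_3$ contains only one copy of $[2,1]$.
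Then $\sgn\in V_3$.
If, in addition, $F$ is majority rule on two alternatives, then $V_3=M_3$ and $J_x=M_3^\perp$ for each alternative $x$.
\end{lemma}

\begin{proof}
Let $A=\{a,b,c\}$, let $s=(1,\beta,0)$ be the vector in \eqref{eq:score}, and put $t=(1+\beta)/3$.
The space $V_3$ is spanned by $1$, the three scores $s_{r(x)}$, and possibly $\sgn$.
Suppose a profile $P$ of weight one gives every alternative score $t$.
Then its three cyclic relabellings have the same essential tallies.
They have a common winner, so $F(P)=A$.

If $\beta\le-1$ or $\beta\ge2$, then $u=t/\beta$ and $v=(1-t)/(1-\beta)$ lie in $[0,1/2]$.
The profile $u\,abc+(1-u-v)\,acb+v\,cab$ has all scores equal to $t$, yet $a$ is always above $b$.
This contradicts \textit{Efficiency}.
Hence $0<t<1$, and
\[
Q_a=\tfrac t2(abc+acb)+\tfrac{1-t}2(bca+cba)
\]
has all scores equal to $t$.
Every score vector $z$ near $(t,t,t)$ with sum $3t$ is attained by a profile $Q_a(z)$ of weight one near $Q_a$, on the same four rankings.
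Indeed, moving weight between the two brackets adjusts $z_a$, and moving it within a suitable bracket adjusts $z_b-z_c$.
Define $Q_b(z)$ and $Q_c(z)$ likewise.
By \textit{IC}, $a$ wins alone, ties, or loses at $Q_a(z)$ just as an alternative with vote share $z_a$ does in a two-alternative election.

Suppose $\sgn\notin V_3$.
Then $Q_a(z)$, $Q_b(z)$, and $Q_c(z)$ have a common winner.
Taking $z_a=z_b$ shows that no share near $t$ wins alone.
The losing shares are therefore open and dense near $t$, and we can choose $z$ with three losing coordinates.
Then there is no common winner, a contradiction.

Now assume majority rule on two alternatives.
Since $F(Q_a)=A$, we get $t=\beta=1/2$.
Thus $V_3$ is spanned by $1$, $\sgn$, and the Borda scores, so it equals $M_3$.

Suppose $D\in J_a\setminus M_3^\perp$.
The cyclic relabelling $\theta$ that sends $a$ to $b$ satisfies $\theta^2+\theta+1=0$ on the two-dimensional space $Z_A/(M_3^\perp+Z^{\rm cyc})$.
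If $D$ is nonzero in this quotient, then $D$ and $\theta D\in J_b$ span it, contrary to Lemma~\ref{lem:blind}(b).
So $D\in M_3^\perp+Z^{\rm cyc}$.
Then $M_3^\perp+\Q D\subseteq J_a$ is the whole three-dimensional space of vectors with zero weight and zero Borda scores.
Take $z_a=z_b$ slightly above $1/2$.
The profiles $Q_a(z)$ and $Q_b(z)$ have unique winners $a$ and $b$, and their difference lies in $J_a$.
Since $Q_a\equiv Q_b\equiv U_A$, this contradicts Lemma~\ref{lem:blind}(a).
\end{proof}

The next lemma is a counterpart, for \textit{IC} and regular rules, of the result of \citet{laslier1996}.

\begin{lemma}\label{lem:four}
$V_4\not\subseteq E_4$.
\end{lemma}

\begin{proof}
Otherwise, $P\equiv P'$ whenever every alternative has the same weight at every rank in $P$ and $P'$.
We apply Lemma~\ref{lem:transfer}, writing $X$ for the merger of $a$ and $b$.
Let $24P_0$ and $24P_0'$ be, respectively,
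\begin{align*}
&3\,abcd+3\,abdc+bacd+badc+2\,cabd+2\,cbad,\\
&abcd+acbd+bcad+bcda+5\,cbad+3\,cbda,
\end{align*}
each added to its reversal.
In both lines, $a,b,c,d$ occupy an end rank with weights $6,2,8,8$.
Hence $P_0\equiv P_0'$, and condition (1) holds.
Comparing ranks also gives
\begin{align}
abdc-dbac&\equiv cbda+abcd-cbad-dbca,\label{eq:r1}\\
cabd-bacd&\equiv(acbd-abcd)+(cbad-bcad),\label{eq:r2}
\end{align}
together with their reversals.
The left sides lie in $Z_\pi$ and the right sides in $Z_{\pi'}$.
The rankings $abcd$ and $cbad$ lie in both spaces.
With \eqref{eq:r1}, the image of $S$ therefore contains $Xcd$, $cXd$, $Xdc-dXc$, and their reversals.
This proves condition (2).

By \eqref{eq:r2}, the vectors $cXd-Xcd$ and $dXc-dcX$ are $d$-blind.
By \textit{Neutrality}, on an agenda $\{x,y,z\}$ the space $J_x+J_y$ contains $xyz-xzy$, $xzy-zxy$, and their reversals.
These span the common kernel of the two pairwise counts between $x$ and $y$.
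Those counts take the values $(2,1)$ and $(1,2)$ on the generators of $Z^{\rm cyc}$.
Hence $J_x+J_y+Z^{\rm cyc}$ is the whole space, contrary to Lemma~\ref{lem:blind}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The case $m=2$ was noted above, so let $m\ge3$.

\medskip\noindent\textit{Step 1: the lower bound.}
Let $\mu\ge1$ and $\nu$ be the multiplicities of $[m-1,1]$ and $[m-2,1,1]$ in $V_m$.
By Lemma~\ref{lem:three}, $V_3$ contains two independent tallies that are antisymmetric under $(a\,b)$.
Lift them along the map that merges $A\setminus\{a,b\}$.
By Pieri's rule, the tallies in $V_m$ that are antisymmetric under $(a\,b)$ and symmetric in the other alternatives form a space of dimension $\mu+\nu$.
Hence $\mu+\nu\ge2$.

If $\nu\ge1$, then $\dim V_m\ge1+(m-1)+\binom{m-1}2=1+\binom m2$, with equality only if
\begin{equation}\label{eq:type}
V_m\cong[m]\oplus[m-1,1]\oplus[m-2,1,1].
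\end{equation}
Suppose $\nu=0$, so that $\mu\ge2$.
We show that $\dim V_m>1+\binom m2$.
This is immediate for $m=3$, and follows from Lemma~\ref{lem:four} for $m=4$.
For $m\ge5$, the representations $[m-2,2]$, $[m-3,2,1]$, and $[m-3,1,1,1]$ have dimensions
\[
\frac{m(m-3)}2,\qquad\frac{m(m-2)(m-4)}3,\qquad\binom{m-1}3.
\]
Each exceeds $(m-1)(m-4)/2=\binom m2-2(m-1)$.
It suffices to show that one of them occurs in $V_m$, so suppose that none does.

By Lemma~\ref{lem:four}, $V_4$ contains $[2,2]$, $[2,1,1]$, or $[1,1,1,1]$.
On the agenda $\{a,b,c,x\}$, each of these contains a nonzero tally $\varphi$ that is antisymmetric under both $(a\,b)$ and $(c\,x)$.
Lift $\varphi$ by expanding $x$ into $m-3$ alternatives.
Take the lift $\psi$ to be symmetric in these and antisymmetric under $(a\,b)$.
By Pieri's rule, $\psi$ has components only in $[m-1,1]$, $[m-2,1,1]$, and the three representations just excluded.
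So $\psi$ is positional, and antisymmetry gives $\psi=f_{r(a)}-f_{r(b)}$ for some vector $f$.

In a ranking of $\{a,b,c,x\}$, an alternative at rank $i$ thus contributes $\alpha_i=f_i$ if it is above $x$ ($i=1,2,3$), and $\beta_i=f_{i+m-4}$ if it is below $x$ ($i=2,3,4$).
Antisymmetry of $\varphi$ under $(c\,x)$ at $abcx$, $cxab$, $acxb$, $acbx$, and $caxb$ gives, in turn,
\[
\alpha_1=\alpha_2,\quad\beta_3=\beta_4,\quad\alpha_1=\beta_4,\quad2\alpha_1=\alpha_3+\beta_3,\quad\alpha_2+\beta_2=2\beta_4.
\]
All six numbers are equal, so $\varphi=0$, a contradiction.
This proves the lower bound and shows that equality implies \eqref{eq:type}.

\medskip\noindent\textit{Step 2: coordinates in the case of equality.}
Assume equality, and majority rule on two alternatives.
We use induction on $m$.
Lemma~\ref{lem:three} settles $m=3$, so let $m\ge4$.
By \eqref{eq:type}, there are a nonzero vector $s$ with sum zero and a nonzero circulation $w$ such that $V_A$ is spanned by
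\[
1,\qquad z_x=s_{r(x)},\qquad C_{xy}=w(r(x),r(y))\qquad(x,y\in A).
\]
The map $\tau(D)=(|D|,z(D),C(D))$ commutes with relabelling and has kernel $V_A^\perp$.
Its image is the space $T$ of all triples consisting of a number, a vector with sum zero, and a circulation.

Let $\pi:A\to B$ be a surjection with $2\le|B|=k<m$.
Since $T\cong\Q\oplus\Lambda^2\Q^A$, the subspace $T^\pi$ fixed by permutations within the fibres has dimension $1+\binom k2$.
The map $\tau\ell_\pi$ takes values in $T^\pi$, and its kernel lies in $V_B^\perp$ by Lemma~\ref{lem:basic}(c).
Thus $\dim V_B\le1+\binom k2$.
Step 1 and the induction hypothesis give
\begin{equation}\label{eq:down}
V_B=M_B,\qquad \tau\ell_\pi(Z_B)=T^\pi,\qquad\ker(\tau\ell_\pi)=M_B^\perp.
\end{equation}
In particular, $z_x\circ\ell_\pi$ is always a pairwise tally.
The effect of an adjacent swap on such a tally depends only on the ordered pair that is swapped.

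Apply this to three fibres of sizes $1$, $j$, and $m-1-j$, swapping the first two.
We obtain $s_1-s_{j+1}=s_{m-j}-s_m$ for $1\le j\le m-2$.
Thus $s_i+s_{m+1-i}$ is constant, and the constant is zero because $s$ has sum zero.

From here on, let $\pi,\pi'$ be as in Lemma~\ref{lem:transfer}, and put $P_0=\ell_\pi U_B$ and $P_0'=\ell_{\pi'}U_{B'}$.
The profile $P_0$ is invariant under $(a\,b)$ and under permutations of the other alternatives.
No nonzero circulation has these symmetries.
Also $z_a(P_0)=-(s_1+s_m)/(2m-2)=0$, and so $z(P_0)=0$.
Hence $\tau(P_0)=(1,0,0)$, and likewise for $P_0'$.
Condition (1) of Lemma~\ref{lem:transfer} holds.

\medskip\noindent\textit{Step 3: any other tally space confuses two pairs of clones.}
Suppose $V_A\ne M_A$.
Let $L=\tau(Z_\pi)\supseteq T^\pi$ and $L'=\tau(Z_{\pi'})=(a\,c)L$.
Let $e_x$ denote a unit vector of $\Q^A$, and write $(u\wedge v)_{xy}=u_xv_y-v_xu_y$.
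We claim that
\begin{enumerate}[(A)]
\item averaging over $(a\,b)$ maps $L\cap L'$ onto $T^\pi$;
\item some $\xi\in L\cap L'$ is antisymmetric under $(b\,c)$ and has $z$-component $e_b-e_c$.
\end{enumerate}

\textit{Case 1: for some $i$, the difference $w(i,j)-w(i+1,j)$ varies with $j\notin\{i,i+1\}$.}
Choose $j,j'$ at which it differs, and distinct $y,y'\notin\{a,b\}$.
Take a ranking with $a,b,y,y'$ at ranks $i,i+1,j,j'$, and antisymmetrize it under $(a\,b)$ and $(y\,y')$.
By these two antisymmetries, its image under $\tau$ is a multiple of
\[
\kappa_{yy'}=\bigl(0,0,(e_a-e_b)\wedge(e_y-e_{y'})\bigr).
\]
Its $(a,y)$ entry is nonzero by the choice of $j,j'$.
So $L$ contains all $\kappa_{yy'}$, which span a space of dimension $m-3$.
Since $s$ is not constant, an adjacent swap of $a$ and $b$ also yields some $\xi_0\in L$ that is antisymmetric under $(a\,b)$ and has $z$-component $e_a-e_b$.

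The codimension of $T^\pi$ is $m-1$, so $T^\pi$, the $\kappa_{yy'}$, and $\xi_0$ span a hyperplane.
Put $h_{xy}=C_{xy}+\gamma(z_x-z_y)$, with $\gamma$ chosen so that $h_{ab}(\xi_0)=0$.
The hyperplane is $\ker h_{ab}$.
Therefore $L\cap L'\supseteq\ker h_{ab}\cap\ker h_{bc}$.

The vector $\kappa_{cd}$ has average zero, $h_{ab}=0$, and $h_{bc}=-1$.
Adding a multiple of it to any element of $T^\pi$ proves (A).
The vector $-(a\,c)\xi_0$ is antisymmetric under $(b\,c)$, and has $z$-component $e_b-e_c$ and $h_{bc}=0$.
The circulation $(e_b-e_c)\wedge(e_a-e_d)$ is antisymmetric under $(b\,c)$, and has $h_{bc}=0$ and $h_{ab}=-1$.
Adding a multiple of the latter to the former proves (B).

\textit{Case 2: there is a vector $g$ with $w(i,j)-w(i+1,j)=g_i-g_{i+1}$ for all $j\notin\{i,i+1\}$.}
Then $w(i,j)-g_i+g_j$ is unchanged when either index moves one step without meeting the other.
It therefore equals a constant $\omega$ for $i<j$.
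It follows that $C$ is $\omega$ times the orthogonal projection of the margin matrix onto the circulations, and $\omega\ne0$.
In particular, every $C_{xy}$ is pairwise.
Since $V_A\ne M_A$, the differences $s_i-s_{i+1}$ are not all equal.

If $m\ge5$, then for every $i$ some ranking in $Z_\pi$ has $c,d$ at ranks $i,i+1$.
Since $z_c\circ\ell_\pi$ is pairwise, the differences would all be equal.
Hence $m=4$.
An adjacent swap of $a$ and $b$ changes $C$ by the same amount at any pair of ranks, but its effect on $z$ varies.
So $(0,e_a-e_b,0)\in L$.
Together with $T^\pi\subseteq L$, this shows that $L$ contains every triple with $C=0$, and the same holds for $L'$.
This proves (B).

For $m=4$, the circulations fixed by $(a\,b)$ are the multiples of $u\wedge e_c+e_c\wedge e_d+e_d\wedge u$, where $u=(e_a+e_b)/2$.
The inner product of this circulation with $C(abcd)$ is $2\omega(1+1-1)\ne0$.
Since $\tau(abcd)\in L\cap L'$, (A) follows.

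\medskip\noindent\textit{Step 4: a blind vector on three alternatives.}
Let $Q\in Z_B$.
By (A), there is $(P,P')\in S$ such that the $(a\,b)$-average of $\tau P$ is $\tau\ell_\pi Q$.
The average of $P$ is $\ell_\pi\pi P$, so $\tau\ell_\pi(Q-\pi P)=0$.
Thus $(P+\ell_\pi(Q-\pi P),P')$ lies in $S$ and projects to $Q$.
This verifies condition (2) of Lemma~\ref{lem:transfer}.

Choose $(\Delta,\Delta')\in S$ with $\tau\Delta=\tau\Delta'=\xi$, as in (B).
We may take $\Delta'$ antisymmetric under $(b\,c)$, so that $\pi'\Delta'=0$.
Then $\pi\Delta$ is $d$-blind, and $z_a(\ell_\pi\pi\Delta)=1/2$.
Let $X=\pi(a)$, and let $D$ be the average of $\pi\Delta$ over the permutations of $Y=B\setminus\{X,d\}$.
Then $D\in J_d$ and still $z_a(\ell_\pi D)=1/2$.
By \eqref{eq:down}, the margins of $D$ are not all zero.

Let $\rho$ map $B$ onto a three-element agenda $B_3$ by merging $Y$.
The margins of $D$ are symmetric in $Y$.
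Hence there is $D_3\in Z_{B_3}$ of weight zero, with margins not all zero, such that $\ell_\rho D_3$ has the same margins as $D$.
Since $V_B=M_B$, we have $\ell_\rho D_3\in J_d$ and $\ell_\rho U_{B_3}\equiv U_B$.
Lemma~\ref{lem:blind}(a) and \textit{IC} now show that $D_3$ is $d$-blind.
But $V_3=M_3$ by \eqref{eq:down}, so this contradicts Lemma~\ref{lem:three}.
Therefore $V_A=M_A$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:linear} and Lemma~\ref{lem:basic}(b).
Under the hypotheses of (ii), Lemma~\ref{lem:basic}(b) gives $\dim V_m\le1+\binom m2$, so $V_m=M_m$.
Thus $P\equiv Q$ means that $P$ and $Q$ have the same pairwise counts.
The two conclusions follow from parts (b) and (a) of that lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:condorcet}]
With two alternatives, both win at equal shares.
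By \textit{Monotonicity}, an alternative with share $t>1/2$ wins.
If its rival also won, every share between $1/2$ and $t$ would give a tie, contrary to \textit{Decisiveness}.
So $F$ is majority rule on two alternatives, and $V_m=M_m$ as above.
Lemma~\ref{lem:basic}(b) also gives $\dim K_m^\perp\le\binom m2$.
Hence $K_m^\perp$ is an invariant complement of the constants in $M_m$, and must be the span of the margins.
Profiles with equal margins therefore have a common winner, whatever their weights.

Let $x$ be a Condorcet winner of $P$, with margin $\delta_y$ over $y$, and let $\delta=\min_y\delta_y>0$.
In each ranking of $P$, move $x$ to the top in a fraction $(|P|+\delta)/(2|P|)$ of the weight and to the bottom in the rest.
Then, as in \citet{mcgarvey1953}, add for each $y$ a ranking ending in $yx$ and its reversal, each with weight $(\delta_y-\delta)/2$.
In the resulting profile $P'$, $x$ is always first or last, and is first for a majority.
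By \textit{IC}, $F(P')=\{x\}$.

Raising $x$ one rank in the added rankings that end in $x$ gives a profile $Q$ with the margins of $P$.
Apply a common perturbation $e$ to $P$, $P'$, and $Q$.
\textit{Monotonicity} gives $F(Q+e)=\{x\}$, so $x\in F(P+e)\subseteq F(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
For $m\ge9$, every irreducible representation other than $[m]$, $[m-1,1]$, and their conjugates has dimension at least $m(m-3)/2$ \citep{rasala1977}.
By Lemma~\ref{lem:basic}(b), it suffices to derive a contradiction from $V_m\subseteq E_m+\sgn\cdot E_m$ when $m$ is large.
We use one observation twice: among any three alternatives, two differ from $y$, and exchanging them negates $\sgn\cdot s_{r(y)}$.
Thus averaging over the permutations of three alternatives annihilates $\sgn\cdot E$.

Let $|B|=k=m-1\ge8$ and $x\in B$.
If $\ell_{x,p}D\in K_m$, then $D$ is negligible by Lemma~\ref{lem:basic}(a) and \textit{$p$-IC}.
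Hence every $\varphi\in V_B$ equals $\psi\circ\ell_{x,p}$ for some $\psi\in V_m$.
Under the permutations of $B\setminus\{x\}$, the space $V_B$ therefore contains only $[k-1]$, $[k-2,1]$, and their conjugates.
By the branching rule, $V_k\subseteq E_k+\sgn\cdot E_k$.

Suppose that $V_B$ contains the tallies $s_{r(y)}$.
Fix distinct $y,y'\ne x$, and write $s_{r(y)}-s_{r(y')}=\psi\circ\ell_{x,p}$.
We may take $\psi$ antisymmetric under $(y\,y')$ and symmetric in $B\setminus\{x,y,y'\}$.
Then $\psi$ is positional, so $\psi=f_{r(y)}-f_{r(y')}$.
Put $y$ first and $y'$ at rank $i$, with $3\le i\le k-1$.
Placing $x$ second or last gives $f_{i+1}=f_i$.
Next put $x$ first and $y,y'$ at ranks $i,i+1$, with $2\le i\le k-2$.
This gives $s_i-s_{i+1}=f_{i+1}-f_{i+2}=0$.
Hence
\begin{equation}\label{eq:ends}
V_k\subseteq\operatorname{span}\{\text{first-place counts, last-place counts}\}+\sgn\cdot E_k.
\end{equation}

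We show that \eqref{eq:ends} fails for all large $k$.
Take seven alternatives $a,b_1,b_2,c,d_1,d_2,d_3$.
For $y\in\{a,b_1,b_2\}$, let $R_y$ spread weight one evenly over the rankings with $y$ first and $c$ last.
Put $q=1-p$.
By \textit{Efficiency} and \textit{Continuity}, there is $j\ge1$, independent of $k$, with
\[
F(R_a+p^jR_{b_1}+q^jR_{b_2})=\{a\}.
\]
Clone $a$ for $2j$ rounds, applying a $p$-clone extension to every current copy of $a$ in each round.
Clone $b_1$ and $b_2$ in the same way for $j$ rounds.
For large $k$, we can then clone $c$ until there are exactly $k$ alternatives.
Call the result $P$.
By \textit{$p$-IC}, only copies of $a$ win at $P$.

Each copy $y$ of $a$ has first-place weight $p^iq^{2j-i}$ for some $i$.
Some copy of $b_1$ has the same first-place weight if $i\ge j$, and some copy of $b_2$ does if $i\le j$.
Let $\sigma_y$ exchange $y$ with such a copy.
Neither is ever last, and both $P$ and $\sigma_yP$ are symmetric in $d_1,d_2,d_3$.
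So \eqref{eq:ends} gives $\sigma_yP\equiv P$.
By Lemma~\ref{lem:basic}(a), $P$ and all the $\sigma_yP$ have a common winner $y^*$, which is a copy of $a$.
By \textit{Neutrality}, $\sigma_{y^*}(y^*)$ wins at $P$.
It is a copy of $b_1$ or $b_2$, a contradiction.
\end{proof}

\appendix
\section{Role of the Axioms}

The following examples show that, for $m\ge3$, the bound in Theorem~\ref{thm:main} needs both \textit{IC} and \textit{Continuity}.
We do not claim that each of the other regularity conditions is indispensable.

\begin{itemize}
\item[] \textbf{Without \textit{Independence of Clones}.}
Plurality is regular and has $N_F(m,n)\le(n+1)^{m-1}$.

\item[] \textbf{Without \textit{Continuity}.}
We descend a tree of clone sets, an idea used by \citet{berker2025}.
A \textit{clone set} is a set that is consecutive in every ranking of positive weight.
Let $A^+$ be the set of alternatives that are sometimes first.
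If two clone sets meet and neither contains the other, their intersection always lies between their two differences, and so misses $A^+$.
The nonempty intersections of clone sets with $A^+$ therefore form a tree under inclusion, with root $A^+$ and singleton leaves.
Choose every leaf that can be reached from the root by always moving to a child of greatest total first-place weight.

This rule is homogeneous, neutral, and efficient.
It is decisive because it agrees with Plurality on positive profiles.
To check \textit{IC}, merge a clone set $X$.
The clone sets of the merged profile correspond to the clone sets that contain $X$ or miss it.
Any other clone set $Y\not\subseteq X$ meets $A^+$ in the same set as the clone set $Y\setminus X$.
Merging thus contracts the subtree at $X\cap A^+$, if this set is nonempty, and changes nothing else.
So \textit{IC} holds.

A district need only report its first-place counts and its list of clone sets.
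Hence $N_F(m,n)\le2^{2^m}(n+1)^{m-1}$.
\end{itemize}

\end{document}
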